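\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{bm,amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\Rr}{\bm{R}_{\mathrm{r}}}
\newcommand{\Rt}{\bm{R}_{\mathrm{t}}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Universality or Collapse of $L_1$-Norm Reconstruction
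with a Correlated Compression Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far a one-dimensional correlation between expansion bases can
change the reconstruction limit $\alpha_c(\rho)$ of $L_1$-norm minimization at
low signal density $\rho$. For every stationary correlation whose spectral
density $f$ is positive almost everywhere, we prove that the limit exists and
agrees with the replica prediction, and that only two behaviors occur. Either
$\alpha_c(\rho)\sim 2\rho\ln(1/\rho)$ as $\rho\to0$, exactly as without
correlation, or $\alpha_c(\rho)=1$ for all $\rho>0$, so that no compression is
possible. The first behavior occurs whenever $\ln f$ is in weak $L_1$, and for
piecewise monotone $f$ this condition is also necessary. No bound on the
condition number is assumed. Arbitrarily weak correlations can produce the
second behavior.
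\end{abstract}

\section{Introduction}

Compressed sensing recovers a sparse signal from fewer linear observations than
the signal has components \cite{CRT,D1}. Its simplest model is
\begin{equation}
\bm y=\bm F\bm x^0 ,
\end{equation}
where $\bm x^0\in\Real^N$ holds the coefficients of the signal in an expansion
basis and $\bm F$ is a $P$-by-$N$ compression matrix. (Bold letters stand for
vectors and matrices.) We let $N\to\infty$ with $P=\lfloor\alpha N\rfloor$ and a
fixed compression rate $\alpha\in(0,1)$. The components of $\bm x^0$ are
independent of each other and of $\bm F$. Each is zero with probability
$1-\rho$ and standard Gaussian otherwise. The $L_1$-norm reconstruction solves
\begin{equation}\label{eq:bp}
\text{minimize }\|\bm x\|_1\quad\text{subject to}\quad\bm F\bm x=\bm y ,
\end{equation}
and it succeeds if $\bm x^0$ is the only solution.

When $\bm F$ has independent and identically distributed (i.i.d.) Gaussian
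entries, success sets in at a critical rate $\alpha_c(\rho)$. This rate was
found by Donoho and Tanner \cite{D2,DT} and derived with the replica method by
Kabashima et al.\ \cite{KWT}. It behaves as $2\rho\ln(1/\rho)$ for small
$\rho$. Takeda and Kabashima \cite{TK} turned to the Kronecker-type matrix
\begin{equation}\label{eq:F}
\bm F=\sqrt{\Rr}\,\bm\Xi\,\sqrt{\Rt},
\end{equation}
where $\bm\Xi$ has i.i.d.\ centered Gaussian entries, and $\Rr$ and $\Rt$
describe the correlations of the observation vectors and of the expansion bases.
They obtained replica equations for $\alpha_c$ and solved them numerically for
tridiagonal $\Rt$. Even the strongest correlation of that form cost only about
$1\%$ at $\rho=0.5$. They left open whether some other correlation could do
serious harm.

Later work has clarified part of the picture. Amelunxen et al.\ \cite{ALMT}
showed that for a given signal the transition is located at the statistical
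dimension of a cone, which is commonly bounded by a distance to the
subdifferential \cite{CRPW}. Sufficient conditions for correlated Gaussian
matrices were given in terms of restricted eigenvalues \cite{RWY}. Celentano et
al.\ \cite{CMW} analyzed the Lasso precisely for well-conditioned covariances,
and Huang \cite{Huang} computed transition curves for dependent designs. On the
negative side, Kelner et al.\ \cite{KKMR} constructed ill-conditioned
covariances, with signals adapted to them, on which the Lasso fails. For random
supports and arbitrary covariances, Chandrasekaran et al.\ \cite{CMS} gave a
different algorithm, whose number of observations is a higher power of the
sparsity. These results do not say which ill-conditioned correlations are
harmless for (\ref{eq:bp}) at a fixed density $\rho$. Already the strongest
correlation in \cite{TK} has an unbounded condition number.

In this article we answer the question of \cite{TK} for one-dimensional
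correlations. Let $\Rr$ be any positive definite matrix, and let
\begin{equation}\label{eq:R}
(\Rt)_{ij}=r_{i-j},\qquad
r_j=\int_{-1/2}^{1/2}f(\omega)\cos(2\pi j\omega)\,d\omega .
\end{equation}
The spectral density $f$ is an even function on the circle $\Real/\Int$. We
assume only that $\int f=1$ and that $f>0$ almost everywhere. Let $m(t)$ be the
measure of $\{f<t\}$, and let $m_0(t)$ be the largest length of an arc on which
$f<t$ almost everywhere. Put
\begin{equation}
\kappa=\limsup_{t\to0}m(t)\ln\frac1t,\qquad
\kappa_0=\limsup_{t\to0}m_0(t)\ln\frac1t,\qquad
\psi(\rho)=(1-\rho)^2\ln\frac e\rho .
\end{equation}
Thus $\kappa<\infty$ means that $\ln f$ is in weak $L_1$. The function $\psi$
decreases from $\psi(0)=\infty$ to $\psi(1)=0$. We write w.h.p.\ for ``with
probability tending to one as $N\to\infty$.''

\begin{theorem}\label{thm:main}
The following statements hold for every such $f$.
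\begin{itemize}
\item[(i)] For each $\rho\in(0,1)$ there is a reconstruction limit
$\alpha_c(\rho)$, equal to the limit of the replica value (\ref{eq:aN}) below.
If $\alpha>\alpha_c$, the reconstruction succeeds w.h.p. If $\alpha<\alpha_c$,
there is $c>0$ such that w.h.p.\ every solution of (\ref{eq:bp}) satisfies
$\|\bm x-\bm x^0\|_1\ge cN$.
\item[(ii)] There is a critical density $\rho_*\in[0,1]$ such that
$\alpha_c(\rho)<1$ for $\rho<\rho_*$ and $\alpha_c(\rho)=1$ for $\rho>\rho_*$.
\item[(iii)] For an absolute constant $C$, we have
$\kappa_0/C\le\psi(\rho_*)\le C\kappa$.
\item[(iv)] If $\rho_*>0$, then $\alpha_c(\rho)=(2+o(1))\,\rho\ln(1/\rho)$ as
$\rho\to0$.
\end{itemize}
\end{theorem}

If the circle splits into $J$ arcs on which $f$ is monotone, then
$\kappa/J\le\kappa_0\le\kappa$. We therefore obtain the following alternative.

\begin{corollary}
Either $\alpha_c(\rho)\sim2\rho\ln(1/\rho)$ as $\rho\to0$, or
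$\alpha_c(\rho)=1$ for every $\rho\in(0,1)$. The first case occurs if
$\kappa<\infty$. For piecewise monotone $f$ it occurs only if $\kappa<\infty$.
\end{corollary}

Parts (i) and (ii) are proved in Section~\ref{sec:var}, part (iii) in
Section~\ref{sec:crit}, and part (iv) in Section~\ref{sec:eval}.
Section~\ref{sec:ex} gives examples.

\section{Variational analysis}\label{sec:var}

We write $\bR=\Rt$ and $[N]=\{1,\dots,N\}$. The Euclidean norm is $|\cdot|$, the
restriction of $\bh$ to a set $T$ is $\bh_T$, and $C$ denotes absolute
constants. With $\widehat h(\omega)=\sum_jh_je^{2\pi\mathrm ij\omega}$, put
\[
\|\bh\|_f^2=\bh\cdot\bR\bh=\int|\widehat h|^2f\le\|\bh\|_1^2 .
\]
This is a norm, and it does not change when $\bh$ is translated or padded with
zeros.

Let $S$ be the support of $\bm x^0$ and $\bs\in\{0,\pm1\}^N$ its sign vector.
The directional derivative of the $L_1$-norm at $\bm x^0$ is
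\[
\Delta(\bh)=\bs\cdot\bh+\|\bh_{S^c}\|_1=\max_{\bv\in\cV}\bv\cdot\bh,
\qquad \cV=\{\bv:\bv_S=\bs_S,\ \|\bv\|_\infty\le1\}.
\]
The reconstruction succeeds exactly when $\ker\bm F$ meets the cone
$\cD=\{\Delta\le0\}$ only at the origin.

Let $\bG$ be centered Gaussian with covariance $\bR$, independent of $\bs$. For
a closed convex cone $\mathcal C$ define
\[
W(\mathcal C)=\max\{\bG\cdot\bh:\bh\in\mathcal C,\ \|\bh\|_f\le1\},
\quad\text{so that}\quad
W(\mathcal C)^2=\max_{\bh\in\mathcal C}\,(2\bG\cdot\bh-\|\bh\|_f^2).
\]
The average $\delta(\mathcal C)$ of $W(\mathcal C)^2$ over $\bG$ is the
statistical dimension of $\bR^{1/2}\mathcal C$. The subspace
$\bR^{1/2}\ker\bm F$ is uniformly distributed with codimension $P$. Hence
\cite[Theorem I]{ALMT} gives, for $0<\eta<1$,
\begin{equation}\label{eq:almt}
\Prob(\ker\bm F\cap\mathcal C\ne\{0\})\
\begin{cases}
\le\eta&\text{if }P\ge\delta(\mathcal C)+\sqrt{8N\ln(4/\eta)},\\
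\ge1-\eta&\text{if }P\le\delta(\mathcal C)-\sqrt{8N\ln(4/\eta)}.
\end{cases}
\end{equation}

For $\lambda\ge0$ we introduce the cost function
\begin{equation}\label{eq:Phi}
\Phi_N(\lambda)=\max_{\bh}\{2\bG\cdot\bh-2\lambda\Delta(\bh)-\|\bh\|_f^2\}
=\min_{\bv\in\cV}|\bR^{-1/2}(\bG-\lambda\bv)|^2
\end{equation}
and the number
\begin{equation}\label{eq:aN}
a_N=\frac1N\min_{\lambda\ge0}\E\,\Phi_N(\lambda).
\end{equation}
The function $\E\Phi_N$ is convex, equals $N$ at zero and tends to infinity. It
therefore has a minimizer $\lambda_N$, and $a_N\le1$. Since
$W(\cD)^2\le\Phi_N(\lambda)$ for every $\lambda$,
\begin{equation}\label{eq:weak}
\E\,W(\cD)^2\le Na_N .
\end{equation}

The maximizer $\bh$ in (\ref{eq:Phi}) is unique and is an odd function of
$(\bG,\bs)$. Its optimality under rescaling gives
$\bG\cdot\bh-\lambda\Delta(\bh)=\|\bh\|_f^2=\Phi_N(\lambda)$. The derivative of
$\E\Phi_N$ is $-2\E\Delta(\bh)$. At $\lambda_N$ this derivative is nonnegative,
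and it vanishes unless $\lambda_N=0$. Thus, at $\lambda=\lambda_N$,
\begin{equation}\label{eq:saddle}
\E\,\Delta(\bh)\le0,\qquad \E\,\bG\cdot\bh=\E\,\|\bh\|_f^2=Na_N .
\end{equation}
For $\lambda_N>0$, the substitution $\widehat\chi=\lambda_N^{-2}$,
$\widehat{\bm x}=\bh/\lambda_N$, $\alpha=a_N$ turns the two equalities into the
threshold equations of \cite{TK}.

\subsection{Existence of the limit}

We compare a large system with a concatenation of small ones.

\begin{lemma}\label{lem:block}
Let $\bh\in\Real^n$ be centered and square integrable. Let $\bH\in\Real^N$
consist of $\lfloor N/n\rfloor$ independent copies of $\bh$, followed by zeros.
Then $\|\bH\|_f^2/N\to\E\|\bh\|_f^2/n$ in probability.
\end{lemma}

\begin{IEEEproof}
We have
$\E|\widehat H(\omega)|^2=\lfloor N/n\rfloor\E|\widehat h(\omega)|^2
\le(N/n)\E\|\bh\|_1^2$. For a trigonometric polynomial $u$, the law of large
numbers for finitely dependent sequences gives
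$N^{-1}\int|\widehat H|^2u\to n^{-1}\E\int|\widehat h|^2u$. Replacing $u$ by $f$
changes each side by at most $n^{-1}\E\|\bh\|_1^2\int|f-u|$ in mean, which can
be made arbitrarily small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\bm A$ be convolution with the Fourier coefficients of $\sqrt f$. It maps
finitely supported sequences into $\ell_2(\Int)$, with $|\bm A\bh|=\|\bh\|_f$.
We realize $\bG$ through $\bG\cdot\bh=\bg\cdot\bm A\bh$, where
$(g_j)_{j\in\Int}$ are i.i.d.\ standard Gaussian. The range of $\bm A$ is dense
because $f>0$ almost everywhere. Writing $\bm e_j$ for the coordinate vectors,
for every $\epsilon>0$ there is thus a finitely supported $\bm p$ with
\begin{equation}\label{eq:p}
|\bm A\bm p-\bm e_0|\le\epsilon .
\end{equation}

Let $V=\bm A\Real^{[n]}$. Translating (\ref{eq:p}) shows that
$\sum_{j\in[n]}\mathrm{dist}(\bm e_j,V)^2=o(n)$. So the singular values
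$\sigma_j\le1$ of the orthogonal projection from $\Real^{[n]}$ to $V$ satisfy
$\sum(1-\sigma_j^2)=o(n)$. The polar factor of this projection is an isometry
$\bm O:\Real^{[n]}\to V$ with
\[
\E|\bm O\bg_{[n]}-\bg_{[n]}|^2=2\sum_j(1-\sigma_j)\le\epsilon_n^2n,
\qquad 0<\epsilon_n\to0 .
\]

Let $\bh$ be the maximizer in (\ref{eq:Phi}) for size $n$ and
$\lambda=\lambda_n$, but with $\bG\cdot\bh$ replaced by
$\bm O\bg_{[n]}\cdot\bm A\bh$. This linear form has the same law, so
(\ref{eq:saddle}) applies to it. The vector $\bh$ now depends only on
$(\bg_{[n]},\bs_{[n]})$. By the Cauchy--Schwarz inequality,
\[
\E\,\bG\cdot\bh=\E\,\bg_{[n]}\cdot\bm A\bh\ge n(a_n-\epsilon_n).
\]
Replace $\bh$ by $\bh\,1\{\|\bh\|_\infty\le K\}-\epsilon\bs_{[n]}$, with
$\epsilon$ small and then $K$ large. We obtain a bounded odd function of
$(\bg_{[n]},\bs_{[n]})$ such that
\[
\E\,\Delta(\bh)<0,\qquad
\E\,(2\bG\cdot\bh-\|\bh\|_f^2)>n(a_n-3\epsilon_n).
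\]

Apply this function in consecutive blocks of length $n$, and call the result
$\bH\in\Real^N$. By the law of large numbers there is $b>0$ such that w.h.p.\
$\bH$ belongs to the convex cone
\[
\cD'=\{\bh:\Delta(\bh)+bN\|\bh\|_\infty\le0\}\subset\cD .
\]
The ergodic theorem applies to $\bG\cdot\bH$, and Lemma~\ref{lem:block} to
$\|\bH\|_f^2$. They give w.h.p.
\begin{equation}\label{eq:low}
W(\cD)^2\ge W(\cD')^2\ge N(a_n-3\epsilon_n).
\end{equation}
With (\ref{eq:weak}) this implies $\limsup a_n\le\liminf a_N$, so
$\alpha_c=\lim a_N$ exists. The lower bound (\ref{eq:low}) in probability and
the upper bound (\ref{eq:weak}) in mean now match. Therefore
\begin{equation}\label{eq:conv}
\E\,\bigl|W(\cD)^2/N-\alpha_c\bigr|\to0 .
\end{equation}
It follows that $\delta(\cD)/N\to\alpha_c$ in probability, and (\ref{eq:almt})
proves success for $\alpha>\alpha_c$.

For $\alpha<\alpha_c$, choose $n$ with $a_n-3\epsilon_n>\alpha$. By
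(\ref{eq:low}) and (\ref{eq:almt}), w.h.p.\ $\ker\bm F$ contains some
$\bh\in\cD'$ with $\|\bh\|_\infty=t:=b/4$. Also, w.h.p.\ at most $tN$ indices
have $0<|x_i^0|<t$. Hence
\[
\|\bm x^0+\bh\|_1\le\|\bm x^0\|_1+\Delta(\bh)+2t^2N\le\|\bm x^0\|_1-b^2N/8 .
\]
Every solution of (\ref{eq:bp}) is then at $L_1$-distance at least $b^2N/8$ from
$\bm x^0$.
\end{IEEEproof}

\subsection{Critical density}

Whether compression is possible at all is decided by the least energy of a
subgradient,
\begin{equation}\label{eq:E}
\cE_N=\min_{\bv\in\cV}\bv\cdot\bR^{-1}\bv
=\max_{\bh}\{-2\Delta(\bh)-\|\bh\|_f^2\},\qquad
\cE(\rho)=\sup_N\frac{\E\,\cE_N}N .
\end{equation}
By homogeneity, $\sqrt{\cE_N}$ is the least $b\ge0$ such that
$-\Delta(\bh)\le b\|\bh\|_f$ for all $\bh$. The maximizer in (\ref{eq:E}) is odd
in $\bs$, hence centered. Concatenating the maximizers of size $n$ and using
Lemma~\ref{lem:block}, we see that
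\begin{equation}\label{eq:Elow}
\cE_N\ge xN\quad\text{w.h.p., for every }x<\cE(\rho).
\end{equation}
The set $\cV$ shrinks when nonzero components are added to $\bs$, so $\cE(\rho)$
is nondecreasing. We define
\[
\rho_*=\sup\{\rho\in[0,1]:\cE(\rho)<\infty\}.
\]

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that $\cE(\rho)=\infty$. The second form of (\ref{eq:Phi}) gives
$\lambda\sqrt{\cE_N}\le|\bR^{-1/2}\bG|+\sqrt{\Phi_N(\lambda)}$. Hence
$\lambda_N^2\E\cE_N\le4N$, and $\lambda_N\to0$ by (\ref{eq:Elow}).

Take $\bm p$ from (\ref{eq:p}). In the first form of (\ref{eq:Phi}) insert
$h_i=\sum_jg_jp_{i-j}$, where $j$ runs over the $N-O(1)$ translations that keep
the support of $\bm p$ inside $[N]$. This gives
\[
a_N\ge2(1-\epsilon)-(1+\epsilon)^2-2\lambda_N\|\bm p\|_1-o(1).
\]
As $\epsilon$ is arbitrary, $\alpha_c(\rho)=1$.

For the other direction we prove that, for $\rho<\rho'<\rho_*$,
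\begin{equation}\label{eq:dense}
\alpha_c(\rho)\le1-\frac{2(\rho'-\rho)^2}{\pi\,\cE(\rho')} .
\end{equation}
Put each site outside $S$ into a set $T$ with probability
$(\rho'-\rho)/(1-\rho)$. Let $\bm O$ be the matrix formed by the columns $T$ of
$\bR^{1/2}$, multiplied on the right by $(\bR_{TT})^{-1/2}$. Its columns are
orthonormal. Let $\bm z=\bR^{-1/2}\bG$, and extend $\bs$ to $\bs'$ by setting
$\bs'_T=\sgn(\bm O^{\top}\bm z)$. Then $\bs'$ has the law of the sign vector at
density $\rho'$.

The minimizer $\bv$ in (\ref{eq:E}) for $\bs'$ belongs to the set $\cV$ of
$\bs$. We have
\[
\E[\bm z\mid\bs,T,\bs']=\sqrt{2/\pi}\,\bm O\bs'_T,\qquad
\bm O^{\top}\bR^{-1/2}\bv=(\bR_{TT})^{-1/2}\bs'_T .
\]
Since $\bR_{TT}$ has unit diagonal, Jensen's inequality yields
\[
\E\,\bm z\cdot\bR^{-1/2}\bv=\sqrt{2/\pi}\;\E\Tr(\bR_{TT})^{-1/2}
\ge\sqrt{2/\pi}\,(\rho'-\rho)N .
\]
Thus
$\E\Phi_N(\lambda)/N\le1-2\lambda\sqrt{2/\pi}(\rho'-\rho)+\lambda^2\cE(\rho')$.
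Minimizing over $\lambda$ gives (\ref{eq:dense}).
\end{IEEEproof}

\section{Location of critical density}\label{sec:crit}

We begin with two standard estimates. Let $\bh^{[k]}$ keep the $k$ entries of
$\bh$ of largest modulus, with ties broken by index. Then
$\|\bh-\bh^{[k]}\|_\infty\le\|\bh\|_1/k$. Call a random vector $\bxi$
$\sigma$-sub-Gaussian if $\E e^{\bxi\cdot\bu}\le e^{\sigma^2|\bu|^2/2}$ for all
$\bu$.

\begin{lemma}\label{lem:sparse}
(a) (Stechkin's inequality.)
$\sum_{k=1,2,4,\dots}\sqrt k\,|\bh-\bh^{[k]}|\le7\|\bh\|_1$.

(b) Let $\bxi$ be $\sigma$-sub-Gaussian in a Hilbert space, and let $\bm Q$ be a
linear map from $\Real^N$ to that space. For $1\le k\le N$ and $x\ge0$, with
probability at least $1-e^{-x^2}$ every $k$-sparse $\bh$ satisfies
\[
\bxi\cdot\bm Q\bh\le C\sigma\bigl(\sqrt{k\ln(eN/k)}+x\bigr)|\bm Q\bh| .
\]
\end{lemma}

\begin{IEEEproof}
Let $b_1\ge b_2\ge\cdots$ be the moduli of the entries of $\bh$. Grouping ranks
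dyadically gives
$\sqrt k|\bh-\bh^{[k]}|\le\sum_{j\ge0}2^{-j/2}(2^jk)\,b_{2^jk}$. Since
$\sum_{k=1,2,4,\dots}kb_k\le2\|\bh\|_1$, part (a) follows. For (b), the vectors
$\bm Q\bh$ lie in $\binom Nk$ subspaces of dimension at most $k$. Cover the unit
sphere of each by a $1/2$-net of size at most $5^k$ and take a union bound.
\end{IEEEproof}

The sign vector $\bs$ is sub-Gaussian with
\begin{equation}\label{eq:sigma}
\sigma^2=\min\Bigl\{1,\frac4{\ln(1/\rho)}\Bigr\}\le\frac5{\ln(e/\rho)} .
\end{equation}
Indeed, $\E e^{us_i}=1+\rho(\cosh u-1)$ is always at most $e^{u^2/2}$. It is at
most $e^{\sqrt\rho\,u^2/2}$ for $|u|\le\frac12\ln(1/\rho)$, and at most
$e^{|u|}\le e^{2u^2/\ln(1/\rho)}$ otherwise.

\subsection{Shallow zeros}

The next lemma says that a vector which $\bR$ nearly annihilates cannot align
with noise. Larger entries of the vector are handled by going deeper into the
zeros of $f$.

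\begin{lemma}\label{lem:width}
For every finite $a>6\sqrt\kappa$ there is $\eta>0$ with the following property.
For all large $N$ and every $\sigma$-sub-Gaussian $\bxi\in\Real^N$,
\[
\E\max_{\bh\in\cK}\bxi\cdot\bh\le a\sigma N,\qquad
\cK=\{\bh\in\Real^N:\|\bh\|_1\le N,\ \|\bh\|_f^2\le\eta N\}.
\]
\end{lemma}

\begin{IEEEproof}
We may take $\sigma=1$ and $\eta\le1$. Choose $\kappa'>\kappa$ with
$a'=6\sqrt{\kappa'}<a$. Put $t_n=2^{-2^n}$, so that $t_{n+1}=t_n^2$. Let $n_0$
be so large that $m(t_n)\le2\kappa'2^{-n}$ for $n\ge n_0$. Regard $\Real^N$ as a
subspace of $\ell_2(\Int)$, and let $\bPi_n$ be the orthogonal projection of
$\ell_2(\Int)$ onto the frequencies $\{f<t_n\}$. Then
\begin{equation}\label{eq:Pi}
|\bPi_n\bm e_i|^2=m(t_n),\qquad|\bh-\bPi_n\bh|^2\le\|\bh\|_f^2/t_n .
\end{equation}

Let $n_1$ be the least $n$ with $Nt_{n+3}<1$; for large $N$ it exceeds $n_0$.
For $n_0\le n<n_1$, the interval $(Nt_{n+3},Nt_{n+2}]$ contains $2^{n+2}$ powers
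of two. Given $\bh\in\cK$, Lemma~\ref{lem:sparse}(a) lets us choose one of them,
$k_n$, such that $\bh_n=\bh^{[k_n]}$ satisfies
\begin{equation}\label{eq:cut}
\sqrt{k_n}\,|\bh-\bh_n|\le2^{1-n}N .
\end{equation}
Set $\bh_{n_0-1}=\bh$, $\bh_{n_1}=0$ and $\bm d_n=\bh_{n-1}-\bh_n$. Summation by
parts gives
\begin{equation}\label{eq:split}
\bh=\sum_{n=n_0}^{n_1}\bPi_n\bm d_n
+\sum_{n=n_0}^{n_1-1}(\bPi_n-\bPi_{n+1})\bh_n+(\bh-\bPi_{n_0}\bh).
\end{equation}
We bound the product of $\bxi$ with each of the three parts, uniformly over
$\cK$.

The $\bm d_n$ are restrictions of $\bh$ to disjoint sets, and
$\|\bm d_n\|_\infty\le1/t_{n+3}$. So the first part contributes at most
\[
a'N+\sum_{n=n_0}^{n_1}\frac1{t_{n+3}}\sum_{i\in[N]}
\bigl(|\bxi\cdot\bPi_n\bm e_i|-a'\bigr)_+ .
\]
By (\ref{eq:Pi}), each positive part has mean at most
$3e^{-a'^2/(2m(t_n))}\le3e^{-9\cdot2^n}$. As $1/t_{n+3}\le e^{8\cdot2^n}$, the
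mean of this bound is at most $a'N+3N\sum_{n\ge n_0}e^{-2^n}$.

For the second part, apply Lemma~\ref{lem:sparse}(b) with
$\bm Q=\bPi_n-\bPi_{n+1}$ to each of the $2^{n+2}$ possible values of $k_n$. All
have $\ln(eN/k_n)\le C2^n$. We get a random variable $U_n\ge0$, not depending on
$\bh$, with $\E U_n\le C2^{n/2}$ and
\[
\bxi\cdot\bm Q\bh_n\le U_n\sqrt{k_n}\,|\bm Q\bh_n|
\le U_n\sqrt{k_n}\Bigl(\sqrt{N/t_{n+1}}+|\bh-\bh_n|\Bigr)
\le U_nN(t_n+2^{1-n}).
\]
Here we used (\ref{eq:Pi}) and (\ref{eq:cut}). The sum over $n$ has mean at most
$C2^{-n_0/2}N$.

The third part contributes at most $|\bxi|\sqrt{\eta N/t_{n_0}}$, whose mean is
at most $N\sqrt{\eta/t_{n_0}}$. Taking $n_0$ large and then $\eta$ small
completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}(iii)]
It suffices to show that $\psi(\rho)>1620\kappa$ implies $\cE(\rho)<\infty$. By
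(\ref{eq:sigma}) we can then choose $a>6\sqrt\kappa$ with $3a\sigma<1-\rho$.
With $\cK$ from Lemma~\ref{lem:width}, let
\[
Z=\max_{\bh\in\cK}\{(1-\rho)\|\bh\|_1-\Delta(\bh)\}
=\max_{\bh\in\cK}\Bigl\{-\bs\cdot\bh+\sum_i(|s_i|-\rho)|h_i|\Bigr\}\ge0 .
\]
We remove the absolute values by the device used for subspaces of $L_1$ in
\cite{Tal}. Symmetrization and the contraction principle \cite[Sec.~4.2]{LT},
applied conditionally on $S$, give
\[
\E\max_{\cK}\sum_i(|s_i|-\rho)|h_i|\le2\,\E\max_{\cK}\sum_is_i|h_i|
\le2\,\E\max_{\cK}\bs\cdot\bh .
\]
Hence $\E Z\le3a\sigma N$. By Markov's inequality, the event $Z\le(1-\rho)N$ has
probability bounded away from zero.

On this event, take any $\bh$ with $\|\bh\|_1=N$. If $\bh\in\cK$, then
$-\Delta(\bh)\le0$. Otherwise $-\Delta(\bh)\le N\le\sqrt{N/\eta}\,\|\bh\|_f$.
Thus $\cE_N\le N/\eta$ on the event, and (\ref{eq:Elow}) gives
$\cE(\rho)\le1/\eta$.
\end{IEEEproof}

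\subsection{Deep zeros}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}(iii)]
Fix $\rho\in(0,1)$ and $0<\kappa'<\kappa_0$. Along a sequence $t\to0$ there is an
arc of length $\ell=\kappa'/\ln(1/t)$, with some center $\omega_0$, on which
$f<t$. Consider the wave packet
\[
h_j=\chi(\ell j)\cos(2\pi\omega_0j+\vartheta),\qquad
\chi(x)=\Bigl(\frac{\sin(\pi x/4)}{\pi x/4}\Bigr)^4 .
\]
The Fourier transform of $\chi$ is supported in $[-1/2,1/2]$. By Poisson
summation, $\widehat h$ is supported in the arc and its mirror image, so
$\|\bh\|_f\le\sqrt t\,|\bh|$.

Call $j$ central if $|j|\le C_0/\ell$. The absolute constant $C_0$ is chosen so
that, for small $\ell$, the sum of $\chi(\ell j)$ over central sites is at least
five times the remaining sum. The average of $|\cos|$ is $2/\pi$. We can
therefore choose $\vartheta$ such that the central sites carry $L_1$-mass of
order $1/\ell$, and at least three quarters of the total.

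Now truncate $\bh$ to $|j|\le n=\lfloor t^{-1/4}\rfloor$. The removed $L_1$-mass
is $O(\ell^{-4}n^{-3})$, which is at most $\sqrt t$ for small $t$. Hence the
truncated vector satisfies
\begin{equation}\label{eq:packet}
\|\bh\|_f\le3\sqrt t\,\|\bh\|_1 .
\end{equation}

Next we tilt the law of $\bs$. At each central site independently, with
probability $\epsilon=\min\{1,2(1-\rho)\}$, overwrite $s_j$ by a sign such that
$s_jh_j=-|h_j|$. The mean contribution of site $j$ to $-\Delta(\bh)$ is then at
least $(1-\rho)|h_j|$ at central sites, and equals $-(1-\rho)|h_j|$ elsewhere.
So the tilted mean of $-\Delta(\bh)$ is at least $(1-\rho)\|\bh\|_1/2$. As
$-\Delta(\bh)\le\|\bh\|_1$, the event
\begin{equation}\label{eq:res}
-\Delta(\bh)\ge(1-\rho)\|\bh\|_1/4
\end{equation}
has tilted probability at least $(1-\rho)/4$.

At one central site the likelihood ratio has second moment
$1+\epsilon^2(2/\rho-1)\le e^{12\psi(\rho)}$, and there are at most $3C_0/\ell$
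central sites. By the Cauchy--Schwarz inequality, the original probability of
(\ref{eq:res}) is at least
$\frac1{16}(1-\rho)^2\,t^{36C_0\psi(\rho)/\kappa'}$. On that event
(\ref{eq:packet}) gives $\cE_{2n+1}\ge(1-\rho)^2/(144t)$. Therefore
\[
\cE(\rho)\ge\frac{\E\,\cE_{2n+1}}{2n+1}
\ge\frac{(1-\rho)^4}{C}\;t^{-3/4+36C_0\psi(\rho)/\kappa'} .
\]
Letting $t\to0$, we find that $\cE(\rho)=\infty$ whenever
$48C_0\psi(\rho)<\kappa_0$.
\end{IEEEproof}

\section{Examples: adjacent correlation and spectral notch}\label{sec:ex}

The adjacent correlation of \cite{TK}, taken here with free instead of periodic
ends, has $f(\omega)=1+2r\cos2\pi\omega$ with $|r|\le1/2$. At $r=1/2$ the density
has a zero, but $m(t)=O(\sqrt t)$, so $\kappa=0$. More generally,
$m(t)\ln(1/t)\le\int_{\{f<t\}}\ln(1/f)$ for $t<1$. Hence $\kappa=0$ under
Szeg\H{o}'s condition
\[
\int\ln f>-\infty ,
\]
which holds for every correlation of finite range and every rational spectral
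density. In all these cases $\alpha_c(\rho)<1$ for every $\rho<1$, and
$\alpha_c(\rho)\sim2\rho\ln(1/\rho)$, however strong the correlation is.

For contrast, consider a notch at zero frequency,
\[
f(\omega)\propto\exp\bigl(-b\,|\sin\pi\omega|^{-\gamma}\bigr),\qquad b,\gamma>0 .
\]
Here $m(t)=m_0(t)\sim(2/\pi)(b/\ln(1/t))^{1/\gamma}$, and there are three regimes.
\begin{itemize}
\item For $\gamma<1$ we have $\rho_*=1$.
\item For $\gamma=1$ we have $0<\rho_*<1$. The quantity $1-\rho_*$ is of order
$\sqrt b$ for small $b$, and $\ln(1/\rho_*)$ is of order $b$ for large $b$.
\item For $\gamma>1$ we have $\alpha_c(\rho)=1$ for all $\rho>0$.
\end{itemize}
The density $f$ is smooth, so $r_j$ decays faster than any power of $j$.
Moreover, $\sum_{j\ne0}r_j^2\to0$ as $b\to0$. Thus an arbitrarily weak, rapidly
decaying correlation can rule out compression by (\ref{eq:bp}) entirely.

\section{Evaluation of reconstruction limit}\label{sec:eval}

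It remains to prove part (iv). The assumption $\rho_*>0$ gives no explicit
information on $f$. We first show that finite energy at one density forces a much
stronger inequality at low density.

\subsection{Dilution}

Large values of $f$ are cut off by the positive definite quadratic form
\[
\|\bh\|_*^2=\min_{\bu\in\Real^N}\bigl(\|\bu\|_f^2+|\bh-\bu|^2\bigr)\le\|\bh\|_f^2 .
\]
It does not increase when $\bh$ is placed anywhere in a longer interval. Define
\begin{equation}\label{eq:B}
B_N(S;\theta,k)=\max_{T\subset S,\,|T|\le k}\ \max_{\bh}
\bigl\{2\|\bh_T\|_1-2\theta\|\bh_{S^c}\|_1-\|\bh\|_*^2\bigr\}.
\end{equation}
By homogeneity, all such $T$ and all $\bh$ satisfy
\begin{equation}\label{eq:comp}
\|\bh_T\|_1\le\theta\|\bh_{S^c}\|_1+\sqrt{B_N(S;\theta,k)}\;\|\bh\|_* .
\end{equation}
For $T=S$ this is a form of the compatibility condition \cite{vdGB}. The point of
the next lemma is that $B_N$ is at most proportional to $k$ even when $T$ is a
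small, adversarially chosen part of $S$.

\begin{lemma}\label{lem:dilute}
Suppose that $\rho_*>0$. There are $\theta\in(0,1)$ and $C_1<\infty$, depending
only on $f$, with the following property. For each $\epsilon\in(0,1]$, if $\rho$
is small enough, then for all $N$ and all $k\ge\epsilon\rho N$,
\[
\E\,B_N(S;\theta,k)\le C_1\min\{k,\rho N\}.
\]
\end{lemma}

We use the general hypercontractivity theorem \cite[Ch.~10]{OD} in the following
form. Let $S_1,S_2$ be random sets whose pairs of indicators are i.i.d.\ over the
sites. Suppose that both have density $\rho\le1/2$, and that the correlation
coefficient at a site lies in $[0,\rho^{1-2/q}/(q-1)]$, where $q>2$. Then
$\E\varphi(S_1)\varphi(S_2)\le\|\varphi\|_{q/(q-1)}^2$ for every function
$\varphi$. In particular,
\begin{equation}\label{eq:hyper}
\E\,\varphi(S_1)\varphi(S_2)\le(\E\varphi)^{2-2/q}
\qquad\text{if }0\le\varphi\le1 .
\end{equation}

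\begin{IEEEproof}[Proof of Lemma~\ref{lem:dilute}]
Fix $\rho_0>0$ with $4\rho_0<\rho_*$, and put $K=\cE(4\rho_0)+1$.

\emph{Step 1: removing the signs.} The minimizer $\bv$ in (\ref{eq:E}) has
$|\bv|^2\le N$. Writing $\bv\cdot\bh=\bv\cdot\bu+\bv\cdot(\bh-\bu)$ shows that
$\bs\cdot\bh-\|\bh_{S^c}\|_1\le\bv\cdot\bh\le\sqrt{\cE_N+N}\,\|\bh\|_*$. So at
density $4\rho_0$,
\[
\E\max_{\bh}\bigl\{2\bs\cdot\bh-2\|\bh_{S^c}\|_1-\|\bh\|_*^2\bigr\}\le KN .
\]
Freeze the terms of all sites except $i$. Let $Y_0$, $Y_\pm$ and $Y$ be the
values of the maximum when the term of site $i$ is $-2|h_i|$, $\pm2h_i$ and
$2|h_i|$, respectively. Then $Y_0\le Y_\pm$ and $Y=\max(Y_+,Y_-)$, so
\[
2\rho_0Y+(1-2\rho_0)Y_0\le2\rho_0Y_++2\rho_0Y_-+(1-4\rho_0)Y_0 .
\]
Making this replacement at one site after another, we get
$\E B_N(S';1,N)\le KN$ for a random set $S'$ of density $2\rho_0$.

\emph{Step 2: creating a margin.} Obtain $S'$ from a set $S_0$ of density
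$\rho_0$ by adding each other site with probability
$\gamma=\rho_0/(1-\rho_0)\le1/3$. Given $S_0$, the mean of
$\|\bh_{S'}\|_1-\|\bh_{S'^c}\|_1$ is
$\|\bh_{S_0}\|_1-(1-2\gamma)\|\bh_{S_0^c}\|_1$. With $\theta=\sqrt{1-2\gamma}$,
Jensen's inequality gives
\begin{equation}\label{eq:base}
\E\,B_N(S_0;\theta^2,N)\le KN\qquad\text{for all }N .
\end{equation}

\emph{Step 3: many subsamples.} Choose $q>2$ with $\epsilon^{-2/q}\le2$. Put
\[
\beta=\min\{1,k/(\rho N)\}\ge\epsilon,\qquad \eta=\rho/\rho_0,\qquad
n=\lfloor(1-\theta)/(\beta\eta)\rfloor .
\]
Take $\rho$ so small that $\eta\le1-\theta$ and $\eta\le\rho^{1-2/q}/(q-1)$. In
particular $n\ge1$.

Let $S_0\subset[2N]$ have density $\rho_0$. For $l=1,\dots,n$, independently given
$S_0$, do the following. Form $S_l$ by keeping each point of $S_0$ with
probability $\eta$, so that $S_l$ has density $\rho$. Choose a window $j_l+[N]$
with $j_l$ uniform in $\{0,\dots,N-1\}$. Let $(T_l,\bh^l)$ be the maximizer of
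(\ref{eq:B}) for the part of $S_l$ in this window, selected by a fixed rule. Each
pair is a translated copy of the maximizer $(T,\bh)$ for $B_N(S;\theta,k)$.

We claim that the sets $T_l$ seldom overlap, even when weighted by $\bh^l$. Put
$X_{li}=|h^l_i|\,1\{i\in T_l\}$, and fix $i\in[2N]$ and $x\ge0$. Let
$\varphi(S_l\setminus\{i\})$ be the probability, over the window alone, that
$X_{li}>x$ when $i\in S_l$. Averaging over the window gives
\[
\rho\,\E\varphi=\Prob(X_{1i}>x)\le\Prob(i\in T_1)\le k/N ,
\]
so $\E\varphi\le\beta$. A site belongs to $S_1\cap S_2$ with probability
$\rho\eta$. The correlation coefficient at a site is therefore
$(\eta-\rho)/(1-\rho)\in[0,\eta]$. By (\ref{eq:hyper}),
\[
\Prob(X_{1i}>x,\ X_{2i}>x)\le\rho\eta\,(\E\varphi)^{2-2/q}
\le2\beta\eta\,\Prob(X_{1i}>x).
\]
Bonferroni's inequality now gives
\begin{equation}\label{eq:bonf}
\Prob(\max_lX_{li}>x)\ge n(1-n\beta\eta)\,\Prob(X_{1i}>x)
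\ge n\theta\,\Prob(X_{1i}>x).
\end{equation}

\emph{Step 4: superposition.} Let $\bH=\sum_l\pm\bh^l$ with independent uniform
signs. The average of $|H_i|$ over these signs is at least $\max_lX_{li}$, and
$X_{li}=0$ outside $S_0$. Integrating (\ref{eq:bonf}) over $x$ and summing over
$i$ gives the first of the bounds
\[
\E\|\bH_{S_0}\|_1\ge n\theta\,\E\|\bh_T\|_1,\qquad
\E\|\bH_{S_0^c}\|_1\le n\,\E\|\bh_{S^c}\|_1,\qquad
\E\|\bH\|_*^2\le n\,\E\|\bh\|_*^2 .
\]
The second follows from $S_l\subset S_0$, and the third from the orthogonality of
the signs. Using $\theta\bH$ as a trial vector in (\ref{eq:base}) for size $2N$,
we obtain
\[
n\theta^2\,\E B_N(S;\theta,k)\le2KN .
\]
Since $n\ge(1-\theta)\rho_0/(2\beta\rho)$, the lemma holds with
$C_1=4K/(\theta^2(1-\theta)\rho_0)$.
\end{IEEEproof}

For the rest of the section, fix $\tau\in(0,1/2)$. Choose $M\ge1$ and an even
function $f_1$ with $0\le f_1\le\min(f,M)$ and $\int f_1=1-\tau$. The splitting
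$f=f_1+(f-f_1)$ gives $\bR=\bR_1+\bR_2$, and $\bG=\bG_1+\bG_2$ with independent
summands. The matrix $\bR_1$ has operator norm at most $M$. Its entries have
modulus at most $1-\tau$, and its rows have squared norm at most $M$. The
diagonal entries of $\bR_2$ equal $\tau$. We put
\[
\lambda=\sqrt{2\ln(1/\rho)} .
\]
The symbols $O$ and $o$ now refer to $\rho\to0$ with $f$ and $\tau$ fixed,
uniformly in $N$.

\subsection{Lower bound}

Let $b_i=\sgn(G_{1,i})\,1\{|G_{1,i}|>(1-\tau)\lambda\}$ and
$p=\E b_i^2=\rho^{1-\tau+o(1)}$. We use the trial vector
$\bh=-\bs+(\rho/p)\bm b$. It satisfies
\[
\E\,\Delta(\bh)\le-\rho N+(\rho/p)\,\E\|\bm b\|_1=0,\qquad
\E\,\bG\cdot\bh\ge(1-\tau)\lambda\rho N .
\]
By the Hermite expansion, the covariance of $\bm b$ is $p$ times a convex
combination of odd entrywise powers of the correlation matrix $\bR_1/(1-\tau)$.
Entrywise multiplication by a correlation matrix does not increase the operator
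norm. So this covariance has norm at most $2Mp$. As $\Tr\bR=N$, we get
$\E\|\bh\|_f^2\le\rho N(1+2M\rho/p)$.

Inserting the best deterministic multiple of $\bh$ in (\ref{eq:Phi}) yields
\[
a_N\ge\frac{(1-\tau)^2\lambda^2\rho}{1+2M\rho/p}.
\]
Since $\rho/p\to0$ and $\tau$ is arbitrary,
$\alpha_c(\rho)\ge(2-o(1))\rho\ln(1/\rho)$.

\subsection{Upper bound}

The vector $\bu=\bG_1/\lambda+\bR_1\bs$ is close to $\cV$ at most sites. We
measure its defect by
\[
w_i=(|u_i-s_i|-\tau)_+\ \ (i\in S),\qquad w_i=(|u_i|-1)_+\ \ (i\notin S).
\]

\begin{lemma}\label{lem:defect}
$\E\|\bm w\|_1=o(\rho)\,N$.
\end{lemma}

\begin{IEEEproof}
Fix $i$, and let $Y=\sum_{j\ne i}(\bR_1)_{ij}s_j$, so that $\E Y^2\le\rho M$. If
$i\in S$, then $w_i\le|G_{1,i}|/\lambda+|Y|$. This case contributes at most
$\rho(1/\lambda+\sqrt{\rho M})=o(\rho)$.

For $i\notin S$ write $Y=Y'+Y''$, where $Y'$ collects the $O(1)$ terms with
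$|(\bR_1)_{ij}|>\tau/8$. With $\mu=(8/\tau)\ln(1/\rho)$,
\[
\ln\E e^{\pm\mu Y''}\le\rho M(8/\tau)^2\bigl(\cosh(\mu\tau/8)-1\bigr)=O(1).
\]
Hence $\E(|Y''|-\tau/4)_+=O(\rho^2)$. It remains to bound the mean of
$(|G_{1,i}|/\lambda+|Y'|-1+\tau/4)_+$. There are three cases.
\begin{itemize}
\item If no term of $Y'$ is nonzero, the Gaussian tail gives
$O(\rho^{(1-\tau/4)^2/(1-\tau)})=o(\rho)$.
\item Exactly one term is nonzero with probability $O(\rho)$. Then
$|Y'|\le1-\tau$, and the contribution is $O(\rho/\lambda)$.
\item Two or more nonzero terms contribute $O(\rho^2)$.
\end{itemize}
Summing over $i$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}(iv)]
By (\ref{eq:conv}), it is enough to bound $W(\cD)$ on an event of probability at
least $1/2$. We choose a large integer $L$ depending on $f$ and $\tau$, then take
$\rho$ small, and finally take $N$ large. Markov's inequality will be used four
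times, each time discarding probability $1/10$. All bounds are uniform over
$\bh\in\cD$ with $\|\bh\|_f\le1$.

\emph{Step 1: the $L_1$-norm.} By Lemma~\ref{lem:dilute} and Markov's inequality,
we may assume $B_N(S;\theta,N)\le10C_1\rho N$. On $\cD$ we have
$\|\bh_{S^c}\|_1\le\|\bh_S\|_1$, so (\ref{eq:comp}) gives
\begin{equation}\label{eq:l1}
\|\bh\|_1\le A\sqrt{\rho N},\qquad A=2\sqrt{10C_1}/(1-\theta).
\end{equation}
The constant $A$ does not depend on $\tau$.

\emph{Step 2: the part $\bG_2$.} We use Maurey's sampling argument, as in
\cite{Bellec}. By (\ref{eq:l1}), $\bh$ is the mean of a random vector with values
in $\{0,\pm A\sqrt{\rho N}\bm e_i\}$. Let $\tilde{\bh}$ be the average of
$j=\lceil A^2\tau\rho N\rceil$ independent copies. It has mean $\bh$, and
$|\bR_2^{1/2}\tilde{\bh}|^2$ has mean at most $2$.

Hence $\bG_2\cdot\bh\le\sqrt2\,\Gamma$, where $\Gamma\ge0$ is the maximum of
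$\bG_2\cdot\tilde{\bh}/|\bR_2^{1/2}\tilde{\bh}|$ over all possible values of
$\tilde{\bh}$, with $0/0=0$. There are at most $\binom{2N+j}j$ such values, so
$\E\Gamma\le\sqrt{2j\ln(e(2N+j)/j)}$. By Markov's inequality, we may assume
\begin{equation}\label{eq:G2}
\bG_2\cdot\bh\le CA\sqrt\tau\,\lambda\sqrt{\rho N}.
\end{equation}

\emph{Step 3: the main term.} Since $\Delta(\bh)\le0$,
\begin{equation}\label{eq:G1}
\bG_1\cdot\bh/\lambda\le-\bs\cdot\bR_1\bh+\Lambda(\bh),\qquad
\Lambda(\bh)=\bu\cdot\bh-\Delta(\bh).
\end{equation}
The form $\bs\cdot\bR_1\bs$ has mean $(1-\tau)\rho N$ and variance at most
$3MN$. So w.h.p.\ it is at most $\rho N$, and then
$-\bs\cdot\bR_1\bh\le\sqrt{\rho N}$.

To bound $\Lambda$, consider the $L$ powers of two in
$(2^{-2L}\rho N,\,2^{-L}\rho N]$. By Lemma~\ref{lem:sparse}(a) and (\ref{eq:l1}),
one of them, $k$, gives a splitting $\bh'=\bh^{[k]}$, $\bh''=\bh-\bh'$ with
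\begin{equation}\label{eq:k}
\sqrt k\,(1+|\bh''|)\le(2^{-L/2}+7A/L)\sqrt{\rho N}.
\end{equation}
The supports are disjoint, so $\Lambda(\bh)=\Lambda(\bh')+\Lambda(\bh'')$.

\emph{Step 4: the small entries.} By Lemma~\ref{lem:defect} and Markov's
inequality, we may assume $\|\bm w\|_1\le\tau2^{-2L}\rho N$. Since
$\|\bh''\|_\infty\le\|\bh\|_1/k$,
\begin{equation}\label{eq:small}
\Lambda(\bh'')\le\tau\|\bh\|_1+\|\bm w\|_1\|\bh''\|_\infty
\le2A\tau\sqrt{\rho N}.
\end{equation}

\emph{Step 5: the large entries.} We can write $\bu=\bR_1^{1/2}\bxi$ with
$\bxi=\bm z/\lambda+\bR_1^{1/2}\bs$ and $\bm z$ standard Gaussian. By
(\ref{eq:sigma}), $\bxi$ is sub-Gaussian with $\sigma^2\le5M/\ln(1/\rho)$. Each of
the $L$ values of $k$ has $\ln(eN/k)\le2\ln(1/\rho)$. So
Lemma~\ref{lem:sparse}(b) with $x=\sqrt k$ gives w.h.p.
\[
\bu\cdot\bh'\le C\sqrt{Mk}\,|\bR_1^{1/2}\bh'|\le CM\sqrt k\,(1+|\bh''|).
\]
By Lemma~\ref{lem:dilute} with $\epsilon=2^{-2L}$ and Markov's inequality, we may
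assume $B_N(S;\theta,k)\le10C_1Lk$ for all $L$ values. Apply (\ref{eq:comp}) to
$\bh'$, with $T$ the part of its support that lies in $S$. Since
$\|\bh'\|_*\le1+|\bh''|$,
\[
-\Delta(\bh')\le\sqrt{10C_1Lk}\,(1+|\bh''|).
\]
Together with (\ref{eq:k}), these two bounds give
\begin{equation}\label{eq:large}
\Lambda(\bh')\le\bigl(CM+\sqrt{10C_1L}\bigr)(2^{-L/2}+7A/L)\sqrt{\rho N}
\le\tau\sqrt{\rho N},
\end{equation}
where the last inequality is our requirement on $L$.

Combining (\ref{eq:G2}), (\ref{eq:G1}), (\ref{eq:small}) and (\ref{eq:large}), we
conclude that for all small $\rho$,
\[
\sqrt{\alpha_c(\rho)}\le\bigl(1+\tau+2A\tau+CA\sqrt\tau\bigr)
\sqrt{2\rho\ln(1/\rho)} .
\]
As $\tau$ is arbitrary, the proof is complete.
\end{IEEEproof}

\section{Conclusions and Discussion}

We have established the reconstruction limit of $L_1$-norm minimization for
Kronecker-type matrices with any almost everywhere positive spectral density, and
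classified its behavior at low signal density. Three points deserve comment.

First, the robustness seen numerically in \cite{TK} has a general counterpart. If
a stationary correlation allows any compression at a single density, then at low
density it changes neither the order nor the leading constant of the
reconstruction limit. The convergence is for each fixed $f$ and is not uniform in
$f$.

Second, the serious harm that \cite{TK} allowed for does occur. It is governed by
the zeros of the spectral density and not by the size of the correlation
coefficients. The parameter $\kappa$ depends only on the distribution of the
values of $f$. Rearranging $f$ to increase with $|\omega|$ makes
$\kappa_0=\kappa$, so no weaker condition on that distribution can exclude
collapse. The collapse in Section~\ref{sec:crit} is caused by rare stretches of
the signal that match a wave packet. The error is proportional to $N$, but its
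coefficient can be very small, and very large systems may be needed to observe it.

Finally, some cases remain open. For irregular $f$ with $\kappa_0<\infty$ and
$\kappa=\infty$, the alternative still holds, but we decide it only through the
finiteness of $\cE(\rho)$. We have not determined the exact value of $\rho_*$ when
$0<\kappa<\infty$, or whether $\alpha_c$ jumps there. Spectral densities that
vanish on a set of positive measure, and correlations that are not stationary, are
outside the present analysis.

\begin{thebibliography}{99}

\bibitem{CRT}
E. J. Cand\`es, J. Romberg and T. Tao, ``Robust uncertainty principles: Exact
signal reconstruction from highly incomplete frequency information,'' IEEE Trans.
Inform. Theory, vol. 52, pp. 489--509, 2006.

\bibitem{D1}
D. L. Donoho, ``Compressed sensing,'' IEEE Trans. Inform. Theory, vol. 52,
pp. 1289--1306, 2006.

\bibitem{D2}
D. L. Donoho, ``High-dimensional centrally symmetric polytopes with neighborliness
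proportional to dimension,'' Discrete Comput. Geom., vol. 35, pp. 617--652, 2006.

\bibitem{DT}
D. L. Donoho and J. Tanner, ``Counting faces of randomly projected polytopes when
the projection radically lowers dimension,'' J. Amer. Math. Soc., vol. 22,
pp. 1--53, 2009.

\bibitem{KWT}
Y. Kabashima, T. Wadayama and T. Tanaka, ``A typical reconstruction limit for
compressed sensing based on $L_p$-norm minimization,'' J. Stat. Mech., L09003, 2009.

\bibitem{TK}
K. Takeda and Y. Kabashima, ``Statistical mechanical analysis of compressed
sensing utilizing correlated compression matrix,'' arXiv:1001.4361, 2010.

\bibitem{ALMT}
D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, ``Living on the edge: Phase
transitions in convex programs with random data,'' Inf. Inference, vol. 3,
pp. 224--294, 2014.

\bibitem{CRPW}
V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, ``The convex
geometry of linear inverse problems,'' Found. Comput. Math., vol. 12,
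pp. 805--849, 2012.

\bibitem{RWY}
G. Raskutti, M. J. Wainwright and B. Yu, ``Restricted eigenvalue properties for
correlated Gaussian designs,'' J. Mach. Learn. Res., vol. 11, pp. 2241--2259, 2010.

\bibitem{CMW}
M. Celentano, A. Montanari and Y. Wei, ``The Lasso with general Gaussian designs
with applications to hypothesis testing,'' arXiv:2007.13716, 2020.

\bibitem{Huang}
H. Huang, ``LASSO risk and phase transition under dependence,'' arXiv:2103.16035,
2021.

\bibitem{KKMR}
J. Kelner, F. Koehler, R. Meka and D. Rohatgi, ``On the power of preconditioning
in sparse linear regression,'' arXiv:2106.09207, 2021.

\bibitem{CMS}
G. Chandrasekaran, R. Meka and K. Stavropoulos, ``Sparse linear regression is easy
on random supports,'' arXiv:2511.06211, 2025.

\bibitem{Tal}
M. Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' Proc. Amer. Math.
Soc., vol. 108, pp. 363--369, 1990.

\bibitem{LT}
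M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.

\bibitem{vdGB}
S. van de Geer and P. B\"uhlmann, ``On the conditions used to prove oracle results
for the Lasso,'' Electron. J. Stat., vol. 3, pp. 1360--1392, 2009.

\bibitem{OD}
R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

\bibitem{Bellec}
P. C. Bellec, ``Localized Gaussian width of $M$-convex hulls with applications to
Lasso and convex aggregation,'' Bernoulli, vol. 25, pp. 3016--3040, 2019.

\end{thebibliography}
\end{document}
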